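# Autonomous Charging/Discharging of Electric Vehicles on Linearized Feeders: An Order-Optimal Logarithmic Guarantee for Steady Fleets without Communication

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Electric vehicles (EVs) can support feeder voltage by charging and discharging, but each correction uses battery headroom that a later disturbance may need. The natural benchmark is a dynamic optimal power flow (OPF) solved with the whole future known. This paper asks how much is lost when the EVs act in real time and never communicate.

We use the linearized branch flow model and let each EV deviate from a nominal charging profile within symmetric power and energy limits. Reactive support is included when the lines share one X/R ratio. Performance is the largest utilization of any voltage, power or energy limit.

Consider $N$ EVs with comparable energy limits, in a steady fleet where each departing vehicle is replaced at once. We prove that a droop law using only local voltage and state of charge is within a factor $O(\log N)$ of the clairvoyant optimum, for every feeder, disturbance and horizon. No causal controller has a better worst-case order, even if it is centralized, randomized and given an exact forecast of any fixed length. For arbitrary stays, with departure times known on arrival, a variant achieves $O(\log^2N\cdot\log(e+T/T_0))$. Here $T$ is the longest stay and $T_0$ is the smallest ratio of energy limit to power limit. The main tool is a bound on the length of a diffusion trajectory that does not depend on the conductances of the network.

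## 2 Introduction

A parked EV is a battery that the distribution grid can borrow. By departing from its charging plan it changes the voltage along the feeder. It also changes its own state of charge (SOC), so present decisions constrain later ones and the OPF problem becomes dynamic. Rahman and Qu [1] address this with a continuous-time distributed Alternating Direction Method of Multipliers (ADMM) that minimizes an instantaneous cost, in which a penalty on the SOC stands in for the future. Their convergence theorem concerns the optimum of a fixed problem. It leaves open the question behind the approach: can vehicles that react only to the present compete with an operator who knows the future?

Earlier work answers neighboring questions. The authors of [2] and [3] study equilibria and convergence of local voltage control, and [4] shows that purely local reactive power control can miss voltage profiles that coordination attains. Droop gains are optimized using a network model in [5] and [6], and SOC-dependent droop is established practice in DC microgrids [7]. Networked storage has guarantees on long-run average cost [8], [9]. Competitive ratios against a clairvoyant are known for the utility of storage in a network flow model [10] and for peak charging power at one aggregator [11]. To our knowledge, none of these works bounds the loss of a real-time controller against the clairvoyant under joint voltage, power and energy limits. We are also not aware of such a bound for a controller without communication.

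We determine the worst-case order of this loss in the linearized model, for steady fleets with symmetric limits and comparable energy limits. It is $\Theta(\log N)$, and it is attained when each EV simply draws extra power in proportion to its voltage deviation minus its energy surplus. The EV needs no feeder data, forecast or messages. Communication and optimization can therefore improve the worst case by at most a constant factor. The droop form is not new; the contribution is the guarantee and its optimality. We also prove a weaker, polylogarithmic guarantee for arbitrary stays with known departure times.

Section 3 reviews diffusion on weighted networks, and Section 4 states the new inequality on which the analysis rests. Section 5 formulates the charging problem and gives the main theorems. Section 6 concludes, and all proofs are in the Appendix. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

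## 3 Diffusion on Weighted Networks: An Overview

Let $B$ be a positive diagonal matrix with entries $B_n$. Let $Y$ be a symmetric matrix with nonpositive off-diagonal entries and $Y\mathbf 1\ge0$. Consider

$$\dot u=-Au,\qquad A=B^{-1}Y. \tag{1}$$

This describes capacitors $B_n$ joined by resistors, or a reversible Markov chain with killing. We write

$$\|f\|=\sum_nB_n|f_n|,\qquad \|f\|_2^2=\sum_nB_nf_n^2,\qquad \delta_x=\mathbf 1_x/B_x,$$

where $\mathbf 1_x$ is a coordinate vector. The following facts are standard:

- The matrix $e^{-tA}$ is entrywise nonnegative and is a contraction in $\|\cdot\|$.
- If $Y\mathbf 1=0$, it preserves the mass $\|f\|$ of every $f\ge0$.
- The matrix $A$ is self-adjoint and positive semidefinite for $\|\cdot\|_2$.

Hard limits call for an estimate on the forced version of (1) in the supremum norm over both space and time. Such estimates are called maximal regularity. Lamberton [12] proved $L^p$ maximal regularity for symmetric Markov semigroups when $1<p<\infty$. Maximum-norm estimates with logarithmic losses are known for discrete Laplacians on various classes of meshes [13], [14]. We need the endpoint $p=\infty$ on an arbitrary network. A separate estimate at each time scale is not enough, since a feeder may have as many distinct time scales as vehicles.

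## 4 A Length Bound for Networked Diffusion

By duality, the endpoint estimate is a bound on the length of a trajectory of (1).

**Theorem 1:** *For every $B$ and $Y$ as in Section 3 and every $f$,*

$$\int_0^\infty\|Ae^{-tA}f\|\,dt\le\ell\,\|f\|,\qquad \ell=C\Big(1+\ln\frac{\operatorname{tr}B}{\min_nB_n}\Big). \tag{2}$$

The bound does not involve $Y$. We take $\ell\ge1$. Since the integrand is nonincreasing, (2) also gives

$$t\,\|Ae^{-tA}f\|\le\ell\,\|f\|. \tag{3}$$

The proof, in Appendix A.1, splits the flow from a point into two parts at each time scale. The slow part is controlled by the decay of the return probability. The fast part has small mass, and it can oscillate only by producing entropy. Both resources have a logarithmic total over all scales. The treatment of the fast part uses the level-splitting idea of Yano's extrapolation theorem [15].

## 5 Autonomous Charging/Discharging Application

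### 5.1 Branch Flow Model

Let $v_i(t)$ be the deviation of the squared voltage at bus $i$ from its nominal value, divided by the permitted deviation. The voltage limit is then $|v_i|\le1$. The linearized branch flow model [16] gives

$$v=w-L^{-1}E(p+q). \tag{4}$$

Here:

- $L$ is the Laplacian of the feeder, with conductances inversely proportional to the line resistances, and with the substation row and column removed.
- $E$ is the bus-by-vehicle incidence matrix of the connected EVs.
- $p_n$ is the active power that EV $n$ draws in excess of its nominal profile.
- $q_n$ is its controlled reactive power, multiplied by the common X/R ratio. If the lines have no common ratio, we require $q=0$.
- $w$ is an arbitrary bounded measurable disturbance. It includes loads, generation, the substation voltage and nominal charging.

We use only that $L$ is symmetric positive definite, with nonpositive off-diagonal entries and $L\mathbf 1\ge0$. Linearized meshed resistive networks are therefore covered too.

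### 5.2 EV Parameters

There are finitely many EVs on an arbitrary finite horizon starting at time $0$. EV $n$ is connected at bus $i(n)$ during $[a_n,d_n)$, and its nominal profile reaches the desired SOC at $d_n$. Its energy surplus and its limits are

$$s_n(t)=\int_{a_n}^tp_n,\qquad |s_n|\le B_n,\quad |p_n|\le P_n,\quad |q_n|\le Q_n, \tag{5}$$

with $B_n,P_n>0$ and $Q_n\ge0$. Thus $B_n$ is also the tolerance on the departure SOC. Let $\mathcal S(t)$ be the set of connected EVs, and put

$$N=\max_t|\mathcal S(t)|,\qquad \Lambda=1+\ln\frac{\max_t\sum_{n\in\mathcal S(t)}B_n}{\min_nB_n}.$$

If the $B_n$ lie within a fixed factor of each other and $N\ge2$, then $\Lambda=O(\log N)$.

We call the fleet *steady* if there are $N$ chargers, each with a fixed bus and fixed limits, and each is occupied throughout the horizon. Vehicles may be replaced at arbitrary, unannounced times.

### 5.3 Objective Function

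The *utilization* $\Phi$ of a schedule is the least $\gamma$ such that, for all $i$, all $n$ and almost all $t$,

$$|v_i|\le\gamma,\qquad |s_n|\le\gamma B_n,\qquad |p_n|\le\gamma P_n,\qquad |q_n|\le\gamma Q_n.$$

A schedule respects all limits exactly when $\Phi\le1$. Let $\mathrm{OPT}(w)$ be the infimum of $\Phi$ over all schedules, chosen with full knowledge of $w$ and of the fleet.

### 5.4 Control Law and Guarantees

While connected, EV $n$ applies

$$p_n=P_n\big(v_{i(n)}-z_n\big),\qquad q_n=Q_nv_{i(n)},\qquad \dot z_n=\frac{p_n}{B_n}-k_n(t)z_n,\quad z_n(a_n)=0. \tag{6}$$

The *leak* $k_n\ge0$ is bounded and satisfies $\int_{a_n}^{d_n}k_n\le1$. With $k_n=0$, the state $z_n$ is the normalized surplus $s_n/B_n$. Let $\Phi(w)$ denote the utilization of the closed loop (4), (6).

In the spirit of the reverse engineering in [2], (6) is the optimality condition for minimizing

$$\tfrac12v^TLv+\sum_n\Big(\frac{p_n^2}{2P_n}+\frac{q_n^2}{2Q_n}+z_np_n\Big)$$

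subject to (4), with $q_n=0$ when $Q_n=0$. For $k_n=0$ the last term is the rate of change of a quadratic SOC penalty. So (6) is an instantaneous optimization of the kind proposed in [1], with weights for which the feeder itself carries all the required information.

**Theorem 2:** *In the model (4)–(5), let the fleet be steady. For every feeder and disturbance, the law (6) with any admissible leak, including $k_n=0$, satisfies*

$$\Phi(w)\le C\Lambda\,\mathrm{OPT}(w).$$

The closed loop is linear. Hence, if a clairvoyant can respect all limits under $w$, then (6) respects all limits under $w/(C\Lambda)$.

For general arrivals and departures we let each EV know its own departure time, as in [1]. Fix $0<T_0\le\min_nB_n/P_n$, let $\Delta_n(t)=\min(t-a_n,d_n-t)$, and choose

$$k_n(t)=\frac1{2J_n\,(T_0+\Delta_n(t))},\qquad J_n=\ln\Big(e+\frac{d_n-a_n}{T_0}\Big). \tag{7}$$

This leak is admissible, since its integral is $J_n^{-1}\ln(1+(d_n-a_n)/(2T_0))\le1$.

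**Theorem 3:** *In the model (4)–(5), let the connection intervals be arbitrary, with lengths at most $T$, and put $J=\ln(e+T/T_0)$. For every feeder and disturbance, the law (6)–(7) satisfies*

$$\Phi(w)\le CJ\min\{\Lambda^2,\ 1+T/T_0\}\,\mathrm{OPT}(w).$$

### 5.5 Limits of Real-Time Control

A *causal controller with forecast length $T_f$* chooses all powers at time $t$ as a measurable function of the feeder, the fleet, the restriction of $w$ to $[0,t+T_f]$, and independent random bits.

**Theorem 4:** *Fix $B,P>0$ and $T_f\ge0$. Place $N$ identical EVs with limits $(B_n,P_n,Q_n)=(B,P,0)$ at the $N$ buses of a line, all connected throughout.*

*(a) If $N=2^h$ with $h\ge1$, there are line resistances and a horizon for which every causal controller with forecast length $T_f$ has a disturbance with*

$$\mathrm{OPT}(w)\le1,\qquad \mathbb E\,\Phi\ge\tfrac12\log_2N.$$

*(b) For all sufficiently large $N$, the same holds with equal line resistances and the lower bound $C^{-1}\ln N/\ln\ln N$.*

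Theorems 2 and 4(a) give the order $\Theta(\log N)$. They also show that the logarithm in Theorem 1 cannot be improved. The adversary adapts the halving argument of online load balancing [17] and the nested time scales of gradient clock synchronization [18].

## 6 Conclusion

On linearized feeders with a steady fleet of EVs with comparable energy limits, real-time voltage regulation loses a factor $\Theta(\log N)$ against dynamic OPF in the worst case. A local voltage and SOC droop attains this order. With arbitrary stays and known departure times, the loss is at most polylogarithmic in $N$ and $T/T_0$.

Several limits of these results should be stated. The constants are not optimized, and optimality refers to the worst feeder rather than to each feeder. Theorem 3 is not known to be tight. The departure SOC is met within a tolerance, and charging power is continuous. The nonlinear branch flow equations, and reactive control with unequal X/R ratios, are not treated.

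## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1:** Let $F(r)=\sum_{j\ge0}c_jr^j$, with $K=\sum_j3^j|c_j|<\infty$ and $a=\frac12\int_{-1}^1|F|>0$. Then $a\le K$ and

$$\int_{-1/2}^{1/2}|F'|\le Ca\big(1+\ln(K/a)\big).$$

*Proof.* Clearly $a\le K$. Bernstein's inequality [19, Ch. 4] states that a trigonometric polynomial $\Theta$ of degree $d$ satisfies $\int|\Theta'|\le d\int|\Theta|$ over a period. Apply it to $F_d(\cos\vartheta)\sin\vartheta$, where $F_d$ is an algebraic polynomial of degree at most $d$. This gives

$$\int_{-1/2}^{1/2}|F_d'|\le C(d+1)\int_{-1}^1|F_d|.$$

Let $F_d$ be the Taylor polynomial of $F$, with $d=\lceil\ln(K/a)\rceil$. The remaining coefficients have absolute sum at most $3^{-d}K\le a$. Hence $\int_{-1}^1|F_d|\le4a$, and $F-F_d$ has variation at most $2a$ on $[-\frac12,\frac12]$. ■

By the triangle inequality it suffices to prove (2) for point masses. Assume first that $Y\mathbf 1=0$, and put

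$$u(t)=e^{-tA}\delta_x,\qquad \lambda=\ln(\operatorname{tr}B/B_x),\qquad \mathcal V=\int_0^\infty\|\dot u\|\,dt.$$

The length $\mathcal V$ is finite by the spectral theorem. We show that $\mathcal V\le C\lambda$.

**Step 1: logarithmic budgets.** Let $g(t)=u_x(t)=\|u(t/2)\|_2^2$. This function is nonincreasing, $g(0)=1/B_x$, and $g\ge1/\operatorname{tr}B$ by Cauchy–Schwarz.

Let $A'$ be $A$ with row and column $x$ removed. Then $0\le e^{-tA'}\le e^{-tA}$ entrywise on the remaining coordinates. Put $f(t)=e^{-tA'}A'\mathbf 1$. It is nonnegative because $(A'\mathbf 1)_y=-A_{yx}\ge0$. Variation of constants gives $u=f*g$ off $x$, where $*$ is convolution on $[0,\infty)$. Define

$$\nu(t)=\|f(t)\|,\qquad M(t)=B_x+\int_0^t\nu,\qquad G(t)=\int_0^tg.$$

The function $\nu$ is nonincreasing. Also $M\le\operatorname{tr}B$, because $\int_0^tf=\mathbf 1-e^{-tA'}\mathbf 1\le\mathbf 1$.

Conservation of mass reads $B_xg+\nu*g=1$. Using monotonicity of $g$, and separately integrating this identity over $[0,2\tau]$, we get

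$$g(\tau)M(\tau)\le1,\qquad G(\tau)M(\tau)\le2\tau. \tag{8}$$

Define the nonnegative functions

$$\alpha(\tau)=\frac{\tau\nu}{M}=\tau\frac d{d\tau}\ln M,\qquad \beta(\tau)=1-\frac{\tau g}{G}=-\tau\frac d{d\tau}\ln\frac G\tau.$$

The bounds on $M$ and $g$ give

$$\int_0^\infty\alpha\,\frac{d\tau}\tau\le\lambda,\qquad \int_0^\infty\beta\,\frac{d\tau}\tau\le\lambda. \tag{9}$$

Finally let $H(t)=\sum_yB_yu_y(t)\ln u_y(t)$. By Jensen's inequality, $H$ is nonincreasing and $H\ge-\ln\operatorname{tr}B$. Since $H(0)=-\ln B_x$, its total decrease is at most $\lambda$.

**Step 2: the slow part.** Fix $\tau>0$. Off $x$, write $u=u^{\rm s}+u^{\rm f}$, where

$$u^{\rm s}=f*\min(g,g(\tau)),\qquad u^{\rm f}=f*(g-g(\tau))_+.$$

For $t\ge\tau$ we have $\dot u^{\rm s}(t)=g(\tau)f(t)+\int_\tau^tf(t-s)\dot g(s)\,ds$. Therefore

$$\begin{aligned}\int_{5\tau}^{6\tau}\big(B_x|\dot g|+\|\dot u^{\rm s}\|\big)dt&\le\tau g(\tau)\nu(\tau)+\big(g(\tau)-g(6\tau)\big)M(6\tau)\\&\le\alpha(\tau)+6\ln\frac{g(\tau)}{g(6\tau)}.\end{aligned} \tag{10}$$

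The last step uses (8) and the bound $M(6\tau)\le6M(\tau)$, which follows from concavity.

**Step 3: the fast part.** Put $\zeta=u^{\rm f}(2\tau)$ and $m=\|\zeta\|$. Then $0\le\zeta\le u(2\tau)$, and $u^{\rm f}(2\tau+s)=e^{-sA'}\zeta$ for $s\ge0$. We have $m\le1$, and (8) gives

$$m\le\nu(\tau)\big(G(\tau)-\tau g(\tau)\big)=\alpha\beta\,MG/\tau\le2\alpha\beta. \tag{11}$$

If $m=0$ the fast part vanishes, so assume $m>0$. For $h\in\{2^i:i\in\mathbb Z\}$, let $\zeta^h$ be the restriction of $\zeta$ to $\{z:h/2<u_z(2\tau)\le h\}$. Put

$$F^h(r)=e^{-(7/2+r)\tau A'}\zeta^h.$$

Let $a^h_y$ and $K^h_y$ be the quantities of Lemma 1 for the coordinate $F^h_y$. Then $\sum_h\|a^h\|\le m$.

The spectral theorem bounds the $j$th Taylor coefficient of $F^h$, in $\|\cdot\|_2$, by

$$\sup_{\rho\ge0}\frac{\rho^je^{-7\rho/2}}{j!}\,\|\zeta^h\|_2\le(2/7)^j\|\zeta^h\|_2.$$

Thus $\|K^h\|_2\le7\|\zeta^h\|_2$. Since $\zeta^h\le h$, it follows that

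$$\sum_h\|K^h\|_2^2/h\le49m. \tag{12}$$

Fix $\theta\in(0,1)$, to be chosen later, and define

$$u_y^*=\max_{4\tau\le t\le7\tau}u_y(t),\qquad b^h_y=\theta m\min\{h,(u_y^*)^2/h\}.$$

Then $\sum_hb^h_y\le4\theta mu_y^*$, and $b_y^h>0$ whenever $a_y^h>0$. We omit the pairs with $a_y^h=0$, for which $F_y^h$ vanishes identically. Suppressing indices, and using $a\le K$ and $\ln t\le t$,

$$a\ln\frac Ka=a\ln\frac Kh+a\ln\frac ba+a\ln\frac hb\le\frac{K^2}h+b+a\ln\frac1{\theta m}+2a\ln^+\frac h{u^*}. \tag{13}$$

We bound the last term by entropy production. Fix $r\in[-1,1]$ and put

$$s=(7/2+r)\tau,\qquad \varphi=u(2\tau),\qquad \varphi'=u(2\tau+s),\qquad W_{yz}=B_y(e^{-sA})_{yz}.$$

The matrix $W$ is symmetric and nonnegative, with $W\mathbf 1=B\mathbf 1$ and $W\varphi=B\varphi'$. Write $\rho=\varphi_z/\varphi_y'$. Rows with $\varphi'_y=0$ contribute nothing below. We use

$$\ln^+(2\rho)\le2+(\ln\rho-1)_+,\qquad \rho(\ln\rho-1)_+\le\rho\ln\rho-\rho+1.$$

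Since $u^*\ge\varphi'$, $\zeta\le\varphi$, and $h<2\varphi_z$ on the support of $\zeta^h$,

$$\begin{aligned}\sum_{h,y}B_yF_y^h(r)\ln^+\frac h{u_y^*}&\le\sum_{y,z}W_{yz}\zeta_z\ln^+(2\rho)\\&\le2m+\sum_{y,z}W_{yz}\varphi'_y(\rho\ln\rho-\rho+1)\\&=2m+H(2\tau)-H(2\tau+s)\\&\le2m+H(2\tau)-H(7\tau).\end{aligned} \tag{14}$$

Averaging over $r$ gives (14) with $a_y^h$ in place of $F_y^h(r)$.

The range $|r|\le\frac12$ corresponds to times in $[5\tau,6\tau]$, and $\|u^*\|\le1+\int_{4\tau}^{7\tau}\|\dot u\|$. Lemma 1 and (12)–(14) therefore yield

$$\int_{5\tau}^{6\tau}\|\dot u^{\rm f}\|\le C_1\Big[m\ln\frac e{\theta m}+H(2\tau)-H(7\tau)+\theta\int_{4\tau}^{7\tau}\|\dot u\|\Big], \tag{15}$$

where $C_1$ is absolute and independent of $\theta$.

**Step 4: summation over scales.** By (11),

$$m\ln\frac e{\theta m}\le C_\theta\sqrt m\le C_\theta(\alpha+\beta),$$

with $C_\theta$ depending only on $\theta$. For $\chi\ge0$ and $0<c<c'$, Fubini's theorem gives

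$$\int_0^\infty\int_{c\tau}^{c'\tau}\chi(t)\,dt\,\frac{d\tau}\tau=\ln(c'/c)\int_0^\infty\chi.$$

Add (10) and (15), and integrate against $d\tau/\tau$. The total decreases of $\ln g$ and of $H$ are at most $\lambda$. Together with (9), this gives

$$\ln(6/5)\,\mathcal V\le C_\theta'\lambda+C_1\theta\ln(7/4)\,\mathcal V.$$

A small absolute choice of $\theta$ gives $\mathcal V\le C\lambda$. This proves (2) when $Y\mathbf 1=0$, with some constant $\ell_0$ of the stated form.

In general write $A=A_0+\kappa$, where $\kappa=B^{-1}\operatorname{diag}(Y\mathbf 1)$. For $u=e^{-tA}\delta_x\ge0$, mass balance gives $\int_0^\infty\|\kappa u\|\le1$. Moreover,

$$u(t)=e^{-tA_0}\delta_x-\int_0^te^{-(t-s)A_0}\kappa u(s)\,ds.$$

Hence $\int\|A_0u\|\le2\ell_0$ and $\int\|Au\|\le2\ell_0+1$. ■

### A.2 Proof of Theorem 2

We first give a reduction that holds for every fleet. Let $B,P,Q,k$ be the diagonal matrices of the connected EVs, and define

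$$\mathcal L=L+E(P+Q)E^T,\qquad Y=P-PE^T\mathcal L^{-1}EP.$$

These depend on time through $\mathcal S(t)$. The matrix $\mathcal L$ is positive definite with nonpositive off-diagonal entries, so $\mathcal L^{-1}\ge0$. Equations (4) and (6) thus determine $v$ uniquely from $w$ and $z$, and the closed loop is well posed.

Since $L\mathbf 1\ge0$,

$$\mathcal L^{-1}E(P+Q)\mathbf 1\le\mathbf 1,\qquad Y\mathbf 1\ge PE^T\mathcal L^{-1}EQ\mathbf 1\ge0. \tag{16}$$

So $Y$ is a matrix of the kind in Section 3, and $Y_{nn}\le P_n$.

**The test flow.** Fix an EV $x$ and a time $t_0$ in its connection interval. Run time backward from $t_0$, and keep the letter $t$ for reversed time. Put $\psi=0$ for $t<0$ and $\psi(0)=\delta_x$. On the connected EVs let

$$\dot\psi=j-k\psi,\qquad j=-B^{-1}Y\psi.$$

An EV enters with $\psi_n=0$, and its remaining mass is discarded when it exits. Outside its interval, $\psi_n=j_n=0$. We take $\psi$ right-continuous. Then $\psi\ge0$, and mass balance gives

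$$\int\mathbf 1^T(Y+Bk)\psi\,dt+(\text{discarded mass})=1. \tag{17}$$

Put $\phi=\mathcal L^{-1}EP\psi\ge0$. For a connected EV,

$$j_n=\frac{P_n}{B_n}\big(\phi_{i(n)}-\psi_n\big).$$

Define also $r_n=Q_n\phi_{i(n)}/B_n$, with $r_n=0$ outside its interval. By (16), $\|r\|\le\mathbf 1^TY\psi$.

We can write the flow on the whole real line as

$$d\psi=j\,dt-d\mu,$$

where the signed vector measure $\mu$ collects the initial injection, the leak and the discarded masses. By (17), the scalar measure

$$d\sigma=\|d\mu\|+\|r\|\,dt$$

has total mass at most $2$.

**Lemma 2:** If $\int\|j\|\,dt\le V$ for all $x$ and $t_0$, then $\Phi(w)\le(6V+9)\,\mathrm{OPT}(w)$.

*Proof.* By linearity it suffices to compare with a schedule $(p^*,q^*,s^*,v^*)$ of utilization at most one. In forward time put

$$y=v-v^*,\qquad \varepsilon_n=z_n-\frac{s_n^*}{B_n},$$

$$\xi_n=\frac{s_n^*}{B_n}+\frac{p_n^*}{P_n}-v^*_{i(n)},\qquad \xi_n'=\frac{q_n^*}{Q_n}-v^*_{i(n)},$$

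with $\xi_n'=0$ if $Q_n=0$. Then $|\xi_n|\le3$ and $|\xi_n'|\le2$. The law (6) becomes

$$p-p^*=P(E^Ty-\varepsilon-\xi),\qquad q-q^*=Q(E^Ty-\xi').$$

Subtracting the two copies of (4) eliminates the disturbance:

$$y=\mathcal L^{-1}E\big[P(\varepsilon+\xi)+Q\xi'\big]. \tag{18}$$

Consequently

$$B\dot\varepsilon=-(Y+Bk)\varepsilon-Y\xi+\eta,\qquad \eta=PE^T\mathcal L^{-1}EQ\xi'-ks^*.$$

By (16), $|\eta|\le2(Y+Bk)\mathbf 1$ entrywise.

Read the test flow in forward time and differentiate $\psi^TB\varepsilon$. This product has no jumps before $t_0$, because $\varepsilon_n=0$ at an arrival and $\psi_n=0$ at a departure. Using the symmetry of $Y$ and (17),

$$|\varepsilon_x(t_0)|=\Big|\int_0^{t_0}\psi^T(-Y\xi+\eta)\,dt\Big|\le3V+2.$$

Hence $|z_n|\le3V+3$. By (16) and (18), $|v_i|\le3V+6$ at every bus. The law (6) then gives $|p_n|\le(6V+9)P_n$ and $|q_n|\le(3V+6)Q_n$. Finally, $s_n/B_n=z_n+\int_{a_n}^tk_nz_n$ has magnitude at most $6V+6$. ■

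From now on $\ell=C\Lambda$ denotes a constant for which (2) holds on every set of simultaneously connected EVs.

For a steady fleet, index the coordinates by chargers. Then $A=B^{-1}Y$ is constant on the horizon, and a replacement only adds an atom to $\mu$. Thus

$$\psi(t)=-\int_{[0,t]}e^{-(t-s)A}\,d\mu(s),\qquad j=-A\psi.$$

Theorem 1 gives $\int\|j\|\le2\ell$, and Lemma 2 completes the proof. ■

### A.3 Proof of Theorem 3

We bound $\int\|j\|$ for the test flow, with $\Delta_n$ expressed in reversed time. By (7) and (17),

$$\sum_n\int\frac{B_n\psi_n}{T_0+\Delta_n}\,dt\le2J,\qquad\text{so}\qquad\int\|\psi\|\,dt\le2J(T_0+T). \tag{19}$$

We have $j_n\ge-\psi_n/T_0$ and $\sum_nB_nj_n\le0$. Hence $\|j\|\le2\|\psi\|/T_0$ and $\int\|j\|\le4J(1+T/T_0)$. This proves one of the two bounds.

It remains to show that $\int\|j\|\le C\ell^2J$. Write

$$\Gamma(\eta)=\sum_n\int_{\{\Delta_n\le\eta\}}B_n\psi_n\,dt,$$

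with each integral restricted to that EV's connection interval.

**Step 1: local comparison with a fixed fleet.** Let $I=(t_I,t_I']$, and let $U$ be the set of EVs connected throughout $I$. Any other EV has $\Delta_n\le|I|$ wherever it is connected in $I$. Let $\mathcal L_U$, $Y_U$ and $A_U=B_U^{-1}Y_U$ be the matrices of the fleet $U$ alone. For a vector $g$ on $U^c$, define

$$\Pi g=B_U^{-1}P_UE_U^T\mathcal L_U^{-1}\sum_{n\notin U}B_ng_n\mathbf 1_{i(n)}.$$

By symmetry of $\mathcal L_U$ and (16), $\|\Pi g\|\le\|g\|$.

The equation $\mathcal L\phi=EP\psi$ can be rearranged as

$$\mathcal L_U\phi=E_UP_U\psi_U-\sum_{n\notin U}B_n(j_n+r_n)\mathbf 1_{i(n)}.$$

Therefore, on $I$,

$$j_U=-A_U\psi_U-\Pi(j_{U^c}+r_{U^c}). \tag{20}$$

Put $\chi=\psi_U+\Pi\psi_{U^c}$. By (20),

$$d\chi=-A_U\chi\,dt+A_U\Pi\psi_{U^c}\,dt-d\tilde\mu,$$

where $\tilde\mu$ has total variation at most $\sigma(I)$ on $I$.

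Let $Z(t)=e^{-(t-t_I)A_U}\chi(t_I)$, extended by zero outside $U$. Variation of constants, Theorem 1 and the bound $\|\psi-\chi\|\le2\|\psi_{U^c}\|$ give

$$\int_I\|\psi-Z\|\le(\ell+2)\int_I\|\psi_{U^c}\|+|I|\,\sigma(I). \tag{21}$$

**Step 2: differences in time.** We use the classical device of Marchaud [19, Ch. 2]. Let

$$D_\tau\psi(t)=\psi(t+\tau)-\psi(t),\qquad \omega_l(\tau)=\frac1\tau\int_{\mathbb R}\|D_\tau^l\psi\|\,dt.$$

The identities $D_{2\tau}=2D_\tau+D_\tau^2$ and $D_{2\tau}^2=4D_\tau^2+D_\tau^3(D_\tau+4)$ imply

$$\omega_1(\tau)\le\omega_1(2\tau)+\tfrac12\omega_2(\tau),\qquad \omega_2(\tau)\le\tfrac12\omega_2(2\tau)+\omega_3(\tau). \tag{22}$$

Let $K=\lceil4\ell\rceil$, and apply Step 1 to $I=((i-1)K\tau,(i+2)K\tau]$ for each integer $i$. For $t$ in the middle third of $I$,

$$D_\tau^3Z(t)=\big(e^{-(K+1)\tau A_U}-e^{-K\tau A_U}\big)D_\tau^2Z(t-K\tau).$$

By (3), the matrix in parentheses has norm at most $\ell/K\le\frac14$.

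Replace $Z$ by $\psi$ on both sides and integrate over the middle third. The replacement costs at most $9\int_I\|\psi-Z\|$. Each time lies in three of the intervals, so summing over $i$ and using (21) gives

$$\omega_3(\tau)\le\tfrac14\omega_2(\tau)+C\ell\Big(1+\frac{\Gamma(3K\tau)}\tau\Big). \tag{23}$$

Take $\tau_i=2^iT_0/4$, and let $i^*$ be the first index with $\tau_{i^*}\ge T_0+T$. Then $i^*\le CJ$. By (19), both $\omega_1(\tau_{i^*})$ and $\omega_2(\tau_{i^*})$ are at most $8J$.

For any $\Delta\ge0$, the sum of $1/\tau_i$ over indices with $3K\tau_i\ge\Delta$ is at most $12K/(T_0+\Delta)$. So (19) also gives

$$\sum_i\Gamma(3K\tau_i)/\tau_i\le24KJ.$$

Insert (23) into the second inequality of (22) and sum over $i<i^*$. This gives $\sum_{i<i^*}\omega_2(\tau_i)\le C\ell^2J$. The first inequality of (22) now yields

$$\omega_1(T_0/4)\le C\ell^2J. \tag{24}$$

**Step 3: the shortest scale.** Put $\tau=T_0/4$ and $I=(t,t+\tau]$, with $U$ as in Step 1. Since $|j_n|\le j_n+2\psi_n/T_0$,

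$$X:=\sigma(I)+\int_I\|j_{U^c}\|\le\|D_\tau\psi(t)\|+2\sigma(I)+\frac2{T_0}\int_I\|\psi_{U^c}\|. \tag{25}$$

By (20), $d\psi_U+A_U\psi_U\,dt$ has total variation at most $X$ on $I$.

Let $X_1=\int_I\|A_U\psi_U\|$. The variation of $\psi_U$ on $I$ is at most $X_1+X$. The operator norm of $A_U$ is at most $2/T_0$, because $(Y_U)_{nn}\le P_n$. Hence $A_U\psi_U$ stays within $2(X_1+X)/T_0$ of its mean over $I$. That mean has norm at most $(\|D_\tau\psi(t)\|+X)/\tau$. It follows that

$$X_1\le\|D_\tau\psi(t)\|+X+\tfrac12(X_1+X).$$

Using (20) once more,

$$\int_I\|j\|\le X_1+2X\le2\|D_\tau\psi(t)\|+5X.$$

Substitute (25), integrate over $t\in\mathbb R$, and divide by $\tau$. By (19) and (24),

$$\int\|j\|\le C\big(\omega_1(\tau)+1+\Gamma(\tau)/T_0\big)\le C\ell^2J.$$

Lemma 2 completes the proof. ■

### A.4 Proof of Theorem 4

Choose units of energy and time so that $B=1$ and $\max(T_f,B/P)=1$. Then $P\ge1$ and $T_f\le1$. We may assume $q=0$, since otherwise $\Phi=\infty$. With one EV per bus, (4) reads

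$$\dot s=Lw-Lv. \tag{26}$$

**Lemma 3:** Let $\pi_0,\dots,\pi_h$ be a martingale of probability vectors on the buses, taking finitely many values, with $\pi_0$ deterministic. Let $b_k$ be a vector determined by $\pi_0,\dots,\pi_k$. Let $t_1,\dots,t_h\ge1$ be deterministic, and put $t_{h+1}=0$. Suppose that

$$\|b_k\|_\infty\le1,\qquad \|L^{-1}b_k\|_\infty\le t_k,\qquad \pi_k^Tb_k\ge\gamma\qquad(1\le k\le h),$$

$$(t_{k+1}+2)\sum_i|(L\pi_k)_i|\le\frac1{h+1}\qquad(0\le k\le h).$$

Then every causal controller with forecast length $T_f$ has a disturbance with $\mathrm{OPT}(w)\le1$ and $\mathbb E\,\Phi\ge\gamma h/2$.

*Proof.* Draw the martingale independently of the controller's random bits. Stage $k$ consists of a quiet period of length $t_k$ with $w=0$, followed by a pulse of length one with $w=L^{-1}b_k$.

A clairvoyant uses $p=-b_k/t_k$ in the quiet period and $p=b_k$ in the pulse. Its voltages are $L^{-1}b_k/t_k$ and $0$, respectively. Its surplus moves from $0$ to $-b_k$ and back. Hence $\mathrm{OPT}(w)\le1$.

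Put $\theta_0=0$. For $1\le k\le h$, let $\theta_k$ be one time unit before pulse $k$ begins, and let $\theta_{h+1}$ be the end of the last pulse. We may assume $\mathbb E\,\Phi<\infty$. The controller's state $s(\theta_k)$ depends only on its random bits and on $\pi_0,\dots,\pi_{k-1}$. Therefore

$$\mathbb E\,\pi_k^Ts(\theta_k)=\mathbb E\,\pi_{k-1}^Ts(\theta_k)\qquad(1\le k\le h).$$

The interval $[\theta_k,\theta_{k+1}]$ has length at most $t_{k+1}+2$. It contains pulse $k$ and no other, and it contains no pulse when $k=0$. By (26), the symmetry of $L$ and $|v_i|\le\Phi$,

$$\pi_k^T\big(s(\theta_{k+1})-s(\theta_k)\big)\ge\gamma\,\mathbf 1_{\{k\ge1\}}-\frac\Phi{h+1}.$$

Summing expectations gives

$$\mathbb E\,\Phi\ge\mathbb E\,\pi_h^Ts(\theta_{h+1})\ge\gamma h-\mathbb E\,\Phi.$$

So $\mathbb E\,\Phi\ge\gamma h/2$, and some realization of $w$ attains this bound. ■

**Part (a).** Number the buses $1,\dots,2^h$ from the substation. The substation line has level $0$. A line joining the two halves of a dyadic block of size $2^{h-k+1}$ has level $k$. Give each line of level $k$ the conductance

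$$c_k=M^{k-h-1},\qquad M=12(h+1).$$

Let $I_0$ be the set of all buses, and let $I_k$ be a uniformly random half of $I_{k-1}$. Let $\pi_k$ be uniform on $I_k$. Let $b_k$ equal $1$ on $I_k$, $-1$ on $I_{k-1}\setminus I_k$, and $0$ elsewhere. Then $(\pi_k)$ is a martingale and $\gamma=1$.

The flow induced by $b_k$ stays inside $I_{k-1}$ and is at most $|I_k|$ on each line. That block has $2^{l-k}$ lines of level $l$ for each $k\le l\le h$. Thus

$$\|L^{-1}b_k\|_\infty\le|I_k|\sum_{l\ge k}\frac{2^{l-k}}{c_l}\le\frac{2|I_k|}{c_k}=:t_k.$$

At most two lines leave $I_k$, each of level at most $k$. Hence $\sum_i|(L\pi_k)_i|\le4c_k/|I_k|$. Multiplying by $t_{k+1}+2$ gives at most $4/M+8c_k\le12/M=1/(h+1)$. Lemma 3 yields $\mathbb E\,\Phi\ge h/2$.

**Part (b).** Give every line conductance one. Put $M=\lceil\sqrt{12(h+1)}\rceil$ and $n_k=M^{h+1-k}$, and choose the largest $h$ with $2n_0+1\le N$. For large $N$, $h\ge C^{-1}\ln N/\ln\ln N$.

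Let $x_0=n_0+1$ and $x_k=x_{k-1}+n_kX_k$, where the $X_k$ are independent integers with $\Pr(X_k=l)=(M-|l|)_+/M^2$. Define the tents

$$\pi_k(i)=\frac{(n_k-|i-x_k|)_+}{n_k^2}.$$

They are probability vectors with nested supports. Writing $\pi_{k-1}$ as its piecewise linear interpolant on the grid $x_{k-1}+n_k\mathbb Z$ shows that they form a martingale. Moreover,

$$L\pi_k=\big(2\cdot\mathbf 1_{x_k}-\mathbf 1_{x_k-n_k}-\mathbf 1_{x_k+n_k}\big)/n_k^2.$$

Put

$$V_k(i)=\frac{\big[(n_k^2-(i-x_k)^2)_+\big]^2}{8n_k^2},\qquad b_k=LV_k,\qquad t_k=n_k^2.$$

As a function of a real variable, $V_k$ is continuously differentiable with $|V_k''|\le1$ almost everywhere. It vanishes at and beyond both ends of the line, so $\|b_k\|_\infty\le1$. Also $\|V_k\|_\infty\le t_k$ and $\pi_k^Tb_k=\frac14$. Finally,

$$(t_{k+1}+2)\sum_i|(L\pi_k)_i|=\frac{4(t_{k+1}+2)}{n_k^2}\le\frac{12}{M^2}\le\frac1{h+1}.$$

Lemma 3 gives $\mathbb E\,\Phi\ge h/8$. ■
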